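# Global Optimization at an Algebraic Rate by Adding Oblivious Noise to Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recursion $X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k$, in which $\xi_k$ is a measurement error and $W_k$ is injected noise. With white Gaussian noise this is simulated annealing: the error decays logarithmically, and the schedule must be matched to the energy barriers of $U$. We show that neither defect belongs to the recursion itself. We construct one bounded random sequence $\{W_k\}$, generated without reference to the objective, the iterates or the measurements, such that $E\{U(X_k)\}-\min U=O(k^{-c/d})$ for every $C^2$ function $U$ on the $d$-dimensional torus. Here $a_k$ is of order $k^{-\eta}$ with $0<\eta<1$, and $c>0$ depends on neither $U$ nor $d$. For objectives that are constant and maximal outside a ball, a second construction gives error $O(k^{-2/(d+500)})$ after a prescribed number $k$ of steps. No algorithm of any kind can guarantee a smaller order than $k^{-2/d}$.

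**Key Words.** Simulated annealing, Stochastic approximation, Global optimization, Dither, Ensemble control.

**1. Introduction.** Suppose that a smooth function $U$ of $d$ variables is to be minimized, and that we can observe only noisy values of its gradient. Stochastic gradient descent generally finds only a local minimum. Building on [2]–[4], Gelfand and Mitter [1], [5] studied the algorithm

$$X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k, \tag{1.1}$$

where $\{W_k\}$ is white Gaussian noise, $a_k=A/k$ and $b_k^2=B/(k\log\log k)$. Under suitable confinement they proved that $X_k$ converges in probability to the set $S^*$ of global minima, provided $B/A$ exceeds a constant $C_0$ determined by $U$. The attraction of (1.1) is its economy. It keeps one point, never compares values of $U$, and uses a source of noise that knows nothing about the problem.

The price is speed. The error $U(X_k)-\min U$ is of the order of the temperature. This is $1/\log\log k$ for the gains above and $1/\log k$ when $a_k=A/k^\eta$ with $\eta<1$ [6]. Cooling faster than logarithmically traps an annealing process in local minima [7], [8]. For general landscapes, the finite-time bounds for accuracy $\varepsilon$ are exponential in $1/\varepsilon$ [9]–[11]. Power laws are known for error probabilities, but their exponents are ratios of an energy gap to a barrier height and can be arbitrarily small [11], [12]. Versions with momentum or memory still cool logarithmically [13], [14].

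The known general remedies change the algorithm by feeding back values of $U$. The closest to our aim is that of Engquist, Ren and Yang [15], who obtain an algebraic rate by making the noise variance a function of $U(X_k)$. Their theorem assumes a unique nondegenerate minimizer and knowledge of the volumes of sublevel sets. Other methods run several trajectories and compare their values [11], [16].

We ask whether the slowness is forced by the form of (1.1). The answer is no: it is enough to change the joint law of $\{W_k\}$. One sequence, which can be generated before the problem is posed, gives an algebraic rate for every $C^2$ function on the torus. The exponent does not depend on the barriers, on the gaps between minima, or on their degeneracy, and the conditions on the size of $\xi_k$ are those of [1]. For objectives that are flat outside a ball, (1.1) even comes within a factor $\varepsilon^{-O(1)}$ of the $\varepsilon^{-d/2}$ evaluations that every algorithm needs [17], with the $O(1)$ independent of $d$.

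In place of the associated stochastic differential equation of [1], we use an *associated control system*

$$\dot y(t)=c(t)-\int\nabla U(y(t)-z)\,\mu_t(dz). \tag{1.2}$$

It describes (1.1) when the injected term consists of a drift $c(t)$ and a fast dither with distribution $\mu_t$. These controls must be chosen in open loop, for all $U$ at once.

The mechanism is easiest to see on the circle, with $U$ of mean zero. A sawtooth density for $\mu_t$ integrates the gradient, and (1.2) becomes $\dot y=\pm q(U(y)-\ell)$ with $q>0$ and a level $\ell$ of our choice. Run this flow forward, and then backward for the same time at a slightly different level. If $U$ does not take the value $\ell$, the point returns almost to where it started. If $U$ does take that value, the point is caught near $\{U=\ell\}$. So as $\ell$ is lowered the point follows it down, and stops moving once $\ell$ has passed $\min U$.

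In several variables we do the same along a nearly dense closed line. The difficulty is that the fields in (1.2) are curl-free, while the one we need is not. We obtain it from a commutator identity in which the Fourier modes of $U$ itself act as matrix gains.

Several ingredients have a history. Smoothing by dither is classical [18]. It underlies anticorrelated noise injection [19] and the smoothing methods of [20], [21], whose global guarantees need special structure in $U$. Lie brackets are used in extremum seeking [22], and in ensemble control to steer a family of systems with one input [23], [24]. The forward and backward motion was suggested by the spin echo [25]. We know of no earlier result in which an additive perturbation independent of the objective gives a landscape-independent algebraic rate.

**2. Main Results and Discussion.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|$ for the supremum norm, and $e^{tf}$ for the flow of a vector field $f$. Put $t_k=\sum_{l<k}a_l$.

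Let $\omega_0,\omega_1,\ldots$ be independent standard Gaussian vectors. Call $\{W_k\}$ *oblivious* if each $W_k$ is a fixed Borel function of $\omega_0,\ldots,\omega_k$. Simulated annealing is the case $W_k=\omega_k$. Each $\omega_k$ can be split into countably many independent uniform variables, and to *draw* a variable at time $k$ means to use a new one of these. Let $\mathscr F_k$ be generated by $X_0$ and by $\xi_l,\omega_l$ for $l<k$. We always assume that $\omega_k$ is independent of $\mathscr F_k$. Our other assumptions are as follows.

(A1) $U\in C^2(\mathbb R^d)$ is $2\pi$-periodic in each variable.

(A2) $a_k=A(k+1)^{-\eta}$ with $A>0$ and $0<\eta\le1$, and $b_k\ge a_k^{2/3}$ for large $k$.

(A3) $E\{|\xi_k|^2\mid\mathscr F_k\}=O(a_k^\alpha)$ and $|E\{\xi_k\mid\mathscr F_k\}|=O(a_k^\beta)$ with nonrandom constants, where $\alpha>-1$ and $\beta>0$.

Set

$$\sigma=\min\{1/20,\ (1+\alpha)/2,\ \beta\},\qquad\theta=\eta\sigma/230.$$

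THEOREM 1. *Assume* (A2). *There is an oblivious sequence with $|W_k|\le1$, depending only on $d$, $\{a_k\}$, $\{b_k\}$ and $\sigma$, such that*

$$E\{U(X_k)\}-\min U=O(t_k^{-\theta/d})$$

*for every $U$ satisfying* (A1), *every $\{\xi_k\}$ satisfying* (A3), *and every $X_0$. In particular $X_k\to S^*$ in probability, and for $\eta<1$ the expected error is $O(k^{-(1-\eta)\theta/d})$.*

Gains of the orders used in [1] satisfy (A2) with $\eta=1$, and no condition on $B/A$ is needed.

The second theorem concerns a fixed horizon and uses different assumptions.

(A1′) $U\in C^2(\mathbb R^d)$, $U\le0$, $U(x)=0$ for $|x|\ge1$, and $m_0=-\int U>0$.

(A3′) $E\{\xi_k\mid\mathscr F_k\}=0$, and $E\{|\xi_k|^s\}\le M_s$ for all $k$ and all $s\ge2$, with fixed constants $M_s$.

THEOREM 2. *For each $d$ and each large integer $N$, let $a_k\equiv N^{-460}$ and $b_k=a_k^{2/3}$. There are an integer $K\le N^{d+500}$ and an oblivious sequence with $|W_k|\le1$, depending only on $d$ and $N$, such that*

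$$E\{U(X_K)\}-\min U=O(N^{-2})$$

*whenever* (A1′) *and* (A3′) *hold and $|X_0|\le1$. The constant depends on $U$ only through an upper bound for its $C^2$ norm and a lower bound for $m_0$.*

Theorem 1 rests on three lemmas. Constants in $O(\cdot)$ may depend on $d$, on $U$, on the constants in the assumptions, and on the frame $P$ introduced below. They never depend on time, on $N$, on the level $\ell$, or on the starting point.

A *control* is a pair $u=(c,\mu)$, where $|c|\le1$ and $\mu$ is a probability measure on $\mathbb R^d$. Its field is $f_u=c-\nabla U*\mu$. The control $(0,\delta_0)$, which gives gradient descent, is called *rest*. Let $k_0=0$, and let $k_{i+1}$ be the first $k$ with $t_k\ge t_{k_i}+1$. The steps $k_i\le k<k_{i+1}$ form *block* $i$. A *program* assigns to each block a control $u_i$, which may depend on variables drawn up to time $k_i$ and on nothing else.

LEMMA 1. *Let $\{a_k\}$ be nonincreasing with $\sum a_k=\infty$. To each program there corresponds an oblivious sequence with $|W_k|\le1$ and the following property. Let $\nabla U$ be bounded and Lipschitz, and assume* (A3). *Suppose that on block $i$ the number $a=a_{k_i}$ is below a certain absolute constant, $b_k\ge a_k^{2/3}$, and the measure is supported in $\{|z|\le a^{-1/10}\}$. Then*

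$$|X_{k_{i+1}}-e^{f_{u_i}}(X_{k_i})|\le\varepsilon_i,\qquad E\{\varepsilon_i\}=O(a^\sigma).$$

*If $u_i$ is rest, then also $U(X_k)\le U(X_{k_i})+\varepsilon_i$ for $k_i\le k\le k_{i+1}$. Under* (A3′), *$E\{\varepsilon_i^s\}=O(a^{s/20})$ for each $s\ge2$.*

We call $\varepsilon_i$ the *error* of block $i$.

Now assume (A1), and let $\hat U(m)$, $m\in\mathbb Z^d$, be the Fourier coefficients of $U$. A *frame* is a nonempty list $P=(p_1,\ldots,p_r)$ of linearly independent vectors in $\mathbb Z^d$, each of which after the first is nonorthogonal to some earlier one. It is *active* if $\hat U(p_j)\ne0$ for all $j$. Let $V$ be its span. For a positive integer $N$ put

$$n=N^d,\qquad h=n^{-90},\qquad\nu=n^{-21},\qquad v=\sum_{j=1}^rN^{1-j}p_j,$$

$$g(y)=\sum_{m\not\perp V}\chi(m)\hat U(m)e^{i\langle m,y\rangle},\qquad\chi(m)=\prod_{j=1}^d(1-|m_j|/N)_+ .$$

Thus $g$ is the Fejér mean of $U$ minus its average along $V$.

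LEMMA 2. *There is an integer $Q=Q(d)$ with the following property. For each frame $P$, each $N\ge N_0(P)$, each $|\ell|\le2n$ and each choice of sign, there is a string of $Q$ controls, independent of $U$ and with measures on $[-\pi,\pi]^d$, whose time-one maps compose to*

$$y\mapsto y\pm hq\,(g(y)-\ell)\,v+O(hn^{-35}).\tag{2.1}$$

*Here $q\ge0$ depends only on $P$ and $U$, and $q>0$ exactly when $P$ is active.*

We call this string a *move* at level $\ell$. A *sweep* for $P$ is the following program. At its start draw $\vartheta$ uniformly from $[0,1]$, and put

$$\ell_j=n-(j+\vartheta)/n,\qquad j=0,\ldots,2n^2-1.$$

For each $j$ in turn, make $n^{98}$ moves with sign $+$ at level $\ell_j$, and then $n^{98}$ moves with sign $-$ at level $\ell_j+\nu$.

LEMMA 3. *Fix $U$ and $P$, and let $N$ be large. For each starting point $y$ there is an exceptional set of values of $\vartheta$, of measure $O(1/n)$, outside which the following holds. Suppose every block of the sweep has error at most $n^{-125}$, and let $y'$ be its final point.*

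(a) *If $P$ is not active, then $|y'-y|=O(1/N)$.*

(b) *If $P$ is active, then $y'$ is within $O(1/N)$ of a point $\bar y\in y+V$ with $U(\bar y)\le\min_{y+V}U+O(1/N)$.*

Section 3 contains the proofs of the first two lemmas, Section 4 that of the third, and Section 5 that of Theorem 2.

PROOF OF THEOREM 1. Fix an enumeration $P_1,P_2,\ldots$ of all frames. A *search* at resolution $N$ consists of sweeps for $P_N,P_{N-1},\ldots,P_1$ in this order, omitting those with $N<N_0(P_j)$. It occupies at most $4Qn^{101}$ blocks.

We first show that a search finds the minimum. We may assume that $U$ is not constant. Join two elements of $\Sigma=\{m\ne0:\hat U(m)\ne0\}$ when they are not orthogonal. The connected components $\Sigma_j$ span mutually orthogonal subspaces $V_j$, so there are at most $d$ of them. We have

$$U=\hat U(0)+\sum_jU_j,$$

where $U_j$ has the frequencies $\Sigma_j$ and depends only on the projection of its argument on $V_j$. Each $U_j$ is Lipschitz, being the average of $U-\hat U(0)$ along $V_j^\perp$.

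Every active frame lies in one component. Also, a maximal frame in $\Sigma_j$ spans $V_j$. Indeed, by maximality each element of $\Sigma_j$ either lies in the span of the frame or is orthogonal to it, and connectedness excludes the second possibility. Choose $J$, depending on $U$, so that $P_1,\ldots,P_J$ include such a frame for every component.

Suppose that $N$ is large and the conclusions of Lemma 3 hold for the last $J$ sweeps of a search. A translation within $V_j$ changes only $U_j$. Hence none of these sweeps increases any $U_j$ by more than $O(1/N)$, and the one chosen for $\Sigma_j$ leaves $U_j\le\min U_j+O(1/N)$. Whatever the earlier sweeps did, the search therefore ends at a point where

$$U\le\min U+O(1/N).\tag{2.2}$$

Now divide the blocks $1,2,\ldots$ into consecutive *cycles*. A cycle beginning at block $i$ has resolution $N=\lceil i^{\theta/d}\rceil$ and contains $n^{102}$ blocks. At its start, draw the position of one search uniformly among the positions that fit in the cycle, if there are any. All other blocks are rest. Let $\{W_k\}$ correspond to this program by Lemma 1.

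Let $k$ be large, lying in block $i$ and in a cycle of resolution $N$. Since $102\theta<1$, this cycle and the preceding one have length $o(i)$, and both have resolution of order $i^{\theta/d}$. Each of the following events has probability $O(1/n)$.

1. Block $i$ belongs to a search. This is because a search occupies a fraction $O(1/n)$ of its cycle.
2. Some block of the two cycles has error greater than $n^{-125}$. Since $k_i\ge i$, Lemma 1 and Markov's inequality give the bound $O(n^{102}n^{125}i^{-\eta\sigma})=O(n^{-3})$.
3. One of the last $J$ sweeps of either search has an exceptional $\vartheta$. Here we use that $\vartheta$ is independent of the starting point of its sweep.

Outside these events, the latest search before time $k$ ended with (2.2). It was followed by at most $2n^{102}$ blocks of rest, each raising $U$ by at most $n^{-125}$. Since $U$ is bounded, $E\{U(X_k)\}-\min U=O(1/N)$. Finally, $t_k$ is of order $i$. □

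The constant in Theorem 1 depends on $U$, but it is locally uniform on an open dense set. Take $P_1=(e_1,e_1+e_2,\ldots,e_1+e_d)$. If this frame is active, only the last sweep of a search matters. The proofs then use only an upper bound for the $C^2$ norm of $U$ and a lower bound for the $d$ numbers $|\hat U(p_j)|$. In such a class, two wells whose depths differ by $\varepsilon$ are told apart in a number of steps polynomial in $1/\varepsilon$, when $\eta<1$.

The dependence on $d$ cannot be removed, by a standard argument [17]. Start from an objective with a flat bottom. Choose at random one of $2(K+1)$ disjoint balls in the flat part, of radius of order $K^{-1/d}$, and dig in it a smooth well of depth of order $K^{-2/d}$. This keeps the $C^2$ norm bounded. Any method using $K$ evaluations of $U$ and $\nabla U$ misses the well with probability at least $1/2$. So the exponent in Theorem 1 has the best possible order in $d$, and the ratio of the exponent in Theorem 2 to the optimal one tends to $1$ as $d\to\infty$.

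The problem of [1] is posed on a ball, with the gradient pointing outward near the boundary. After rescaling and adding a constant, such a function extends to one satisfying (A1) or (A1′) with the same global minima (up to periods). The iterates must then be allowed to visit the extension. We do not treat objectives that grow at infinity, and we do not know whether $\{W_k\}$ can be taken jointly Gaussian. The numerical exponents were chosen for ease of verification and are far too poor for computation.

**3. Proofs of Lemmas 1 and 2.**

PROOF OF LEMMA 1. On blocks that do not meet the stated conditions put $W_k=0$. On any other block, measure time from its start, so that it covers $[0,\tau]$ with $1\le\tau\le1+a$. Let $u_i=(c,\mu)$ and $M=\lceil a^{-1/10}\rceil$. Divide $[0,\tau)$ into equal intervals $I_1,\ldots,I_M$, and at time $k_i$ draw independent points $Z_1,\ldots,Z_M$ from $\mu$. On $I_j$, let $z(t)$ go linearly from $0$ to $Z_j$ during the first $M^{-2}$ units of time, remain there, and return linearly to $0$ during the last $M^{-2}$. Define

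$$b_kW_k=a_kc-\bigl(z(t_{k+1})-z(t_k)\bigr).$$

For small $a$ we have $|b_kW_k|\le a_k(1+M^3)\le9a_k^{7/10}\le b_k$.

The point $Y_k=X_k+z(t_k)$ equals $X_k$ at both ends of the block, and

$$Y_{k+1}=Y_k+a_k\bigl(c-\nabla U(Y_k-z(t_k))\bigr)-a_k\xi_k .$$

Put $y(t)=e^{tf_{u_i}}(X_{k_i})$ and $\zeta_l=\nabla U(y(t_l)-z(t_l))-(\nabla U*\mu)(y(t_l))$. Since $y(t_{k+1})=y(t_k)+a_kf_{u_i}(y(t_k))+O(a_k^2)$, Gronwall's inequality gives

$$\max_k|Y_k-y(t_k)|=O\Bigl(a+\max_k\Bigl|\sum_{l<k}a_l\zeta_l\Bigr|+\max_k\Bigl|\sum_{l<k}a_l\xi_l\Bigr|\Bigr),\tag{3.1}$$

where the sums start at $k_i$ and $k\le k_{i+1}$.

In the first sum replace $z(t_l)$ by $Z_j$ for $t_l\in I_j$. The terms affected have total weight at most $2M(M^{-2}+a)=O(1/M)$. Given $X_{k_i}$ and $u_i$, the contributions of the $M$ intervals are now independent and centered. Each is $O(1/M)$, as is the contribution of an incomplete interval. By the inequalities of Doob and Burkholder, the first maximum is $O(M^{-1/2})=O(a^{1/20})$ in every $L^s$, $s<\infty$.

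In the second sum the conditional means contribute $O(a^\beta)$. What remains is a martingale with variance $O(\sum a_l^{2+\alpha})=O(a^{1+\alpha})$. So the second maximum is $O(a^\sigma)$ in $L^2$. Under (A3′) it is $O(a^{1/2})$ in every $L^s$, $s<\infty$.

Take for $\varepsilon_i$ a sufficiently large constant multiple of $a+\max_k|Y_k-y(t_k)|$. The assertion about rest follows because then $z\equiv0$ and $U(y(t))$ is nonincreasing. □

For the remainder of this section assume (A1). A *filtered field* is one of the form $c+\nabla U*\kappa$. Here $\kappa$ is a real trigonometric polynomial of mean zero, $c$ and $\kappa$ are independent of $U$, and convolution is with respect to normalized Lebesgue measure on $[-\pi,\pi]^d$. Such fields are smooth. If $|c|\le1$ and $\|\kappa\|\le1$, a filtered field is the field of the control whose measure has density $1-\kappa$, because $\nabla U$ has mean zero. In particular its flow can be run in either direction.

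For $p\in\mathbb Z^d\setminus\{0\}$ write $\hat U(p)=\rho_pe^{i\varphi}$ with $\rho_p\ge0$, and let $\psi(y)=\langle p,y\rangle+\varphi$. The kernels $\sin\langle p,z\rangle$ and $-\cos\langle p,z\rangle$ give the filtered fields

$$C_p=\rho_p\cos\psi\;p,\qquad S_p=\rho_p\sin\psi\;p .$$

The constant field $p$ is also filtered. For smooth fields let $L_FG=DG\,F-DF\,G$ be the Lie bracket.

PROPOSITION 1. *As operators on smooth vector fields, with $C=C_p$ and $S=S_p$,*

$$2|p|^2\rho_p^2\,pp^{T}=L_C^2+L_S^2-|p|^{-2}(L_CL_S-L_SL_C)L_p .\tag{3.2}$$

PROOF. Let $\partial=L_p=\langle p,\nabla\rangle$, $\Pi=pp^T$ and $\lambda=|p|^2$. Then $\partial\psi=\lambda$ and $\Pi^2=\lambda\Pi$. From the definition, $L_C\pm iL_S=\rho_pe^{\pm i\psi}(\partial\mp i\Pi)$. Hence

$$(L_C-iL_S)(L_C+iL_S)=\rho_p^2(\partial+i\lambda+i\Pi)(\partial-i\Pi)=\rho_p^2(\partial^2+2\lambda\Pi+i\lambda\partial).$$

The real part gives $L_C^2+L_S^2=\rho_p^2(\partial^2+2\lambda\Pi)$. The imaginary part gives $L_CL_S-L_SL_C=\rho_p^2\lambda\partial$. Eliminating $\rho_p^2\partial^2$ gives (3.2). □

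REMARK. For $\rho_p>0$ the fields $p,C_p,S_p$ span a copy of $\mathfrak{sl}_2$, and the right side of (3.2) is a multiple of its Casimir element. What matters here is that its coefficients involve neither $\rho_p$ nor $\varphi$.

Fix a frame $P$. A *word* is a product $L_{F_1}\cdots L_{F_w}$ with $w\le12d$, where each $F_l$ is one of the fields $C_{p_j},S_{p_j},p_j$.

PROPOSITION 2. *There are positive integers $n_1,\ldots,n_r$ such that, with $q=\prod_j\rho_{p_j}^{2n_j}$, multiplication by each matrix $q\,p_ap_b^T$ is a linear combination of at most $4^{4d}$ words. The coefficients do not depend on $U$.*

PROOF. Join each $j\ge2$ to one earlier $l$ with $\langle p_j,p_l\rangle\ne0$. This gives a tree on $\{1,\ldots,r\}$. A tour of the tree from $1$ back to $1$ is a list of $2r-1$ vertices. Let $n_j$ be two more than the number of occurrences of $j$ in the tour.

Given $a$ and $b$, concatenate the simple path from $a$ to $1$, the tour, and the simple path from $1$ to $b$. Then repeat vertices in place until each $j$ occurs exactly $n_j$ times. The resulting list has $4r-1$ entries, and consecutive entries index nonorthogonal vectors. The product of the matrices $\rho_{p_j}^2p_jp_j^T$ along it is therefore $q\,p_ap_b^T$ times a nonzero integer independent of $U$. Apply (3.2) to each factor. □

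PROOF OF LEMMA 2. Take $q$ from Proposition 2. For $1\le b\le r$ define a real kernel $\kappa_b$ by

$$\hat\kappa_b(m)=\frac{-i\chi(m)\langle p_b,m\rangle}{\sum_j\langle p_j,m\rangle^2}\quad(m\not\perp V),\qquad\hat\kappa_b(m)=0\quad(m\perp V).$$

Let $G_1=\nabla U*\kappa_1-\ell p_1/|p_1|^2$, and $G_b=\nabla U*\kappa_b$ for $b>1$. Comparing Fourier coefficients gives $\sum_b\langle p_b,G_b\rangle=g-\ell$, so

$$q(g-\ell)v=\sum_{a,b}N^{1-a}\,q\,p_ap_b^T\,G_b .\tag{3.3}$$

Since $|\hat\kappa_b|\le1$, we have $\|\kappa_b\|\le2^dn$ and $\|D^jG_b\|=O(nN^j)$ for each fixed $j$. By Proposition 2, (3.3) is a linear combination of fields $L_{F_1}\cdots L_{F_w}G_b$, with bounded coefficients independent of $U$.

Next we replace brackets by finite differences. For $t\in\mathbb R^w$ put

$$\Theta_t=e^{t_wF_w}\circ\cdots\circ e^{t_1F_1},\qquad H(t,\cdot)=\Theta_t^*G_b=(D\Theta_t)^{-1}\,G_b\circ\Theta_t .$$

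Then $L_{F_1}\cdots L_{F_w}G_b=\partial_{t_1}\cdots\partial_{t_w}H(0,\cdot)$. The fields $F_l$ are smooth, periodic and independent of $N$. So for $|t|\le1$ all derivatives of $H$ of order $j$ in $(t,y)$ are $O(nN^j)$.

Choose weights $\lambda_0,\ldots,\lambda_{60d}$ such that $\sum_j\lambda_jR(j)=R'(0)$ for all polynomials $R$ of degree at most $60d$. Apply this rule in each $t_l$, with spacing $N^{-2}$. It is exact on the Taylor polynomial of $H$ in $t$ of total degree $60d$. Therefore

$$L_{F_1}\cdots L_{F_w}G_b=N^{2w}\sum_{\mathbf j\in\{0,\ldots,60d\}^w}\lambda_{j_1}\cdots\lambda_{j_w}H(N^{-2}\mathbf j,\cdot)+O(N^{2w}\,n\,N^{-60d}).$$

As $w\le12d$, the remainder is $O(n^{-35})$. We have obtained

$$\pm q(g-\ell)v=\sum_\iota H_\iota+O(n^{-35}),\qquad H_\iota=\Theta_\iota^*(\gamma_\iota G_{b(\iota)}),$$

where the number of terms is bounded in terms of $d$, and the numbers $\gamma_\iota=O(n^{24})$ do not depend on $U$.

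Now

$$e^{hH_\iota}=\Theta_\iota^{-1}\circ e^{h\gamma_\iota G_{b(\iota)}}\circ\Theta_\iota$$

is a composition of at most $24d+1$ time-one maps of filtered fields. Their constant parts and kernels are independent of $U$ and tend uniformly to zero as $N\to\infty$. So they are fields of controls for $N\ge N_0(P)$.

Finally, $\|H_\iota\|=O(n^{25})$ and $\|DH_\iota\|=O(n^{26})$. The composition of all the maps $e^{hH_\iota}$ is thus

$$y\mapsto y+h\sum_\iota H_\iota(y)+O(h^2n^{51}),$$

which gives (2.1) because $hn^{51}=n^{-39}$. Pad the string to length $Q$ with the zero field. □

**4. Proof of Lemma 3.** We reduce the sweep to a scalar recursion and discard levels that are nearly critical. We then show that a level outside the range of the objective has almost no effect, while a level inside the range captures the point.

The time-one maps of all controls have a common Lipschitz constant. Since $n^{-125}=hn^{-35}$, the points $y=y_0,y_1,\ldots$ reached after successive moves satisfy (2.1), block errors included. Define $s_0=0$ and $s_{i+1}=s_i\pm hq(g(y_i)-\ell)$, with the sign and level of the move. There are $4n^{100}$ moves, so

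$$|y_i-y-s_iv|=O(n^{-25}).\tag{4.1}$$

If $q=0$, this proves (a). Assume from now on that $q>0$.

Let $\phi(s)=g(y+sv)$. This function has period $\Lambda=2\pi N^{r-1}\le2\pi n$. Since $g$ is a difference of two averages of translates of $U$, there is a constant $c_1\ge1$, independent of $N$ and $y$, that bounds $|\phi|$, $|\phi'|$, $|\phi''|$ and $|\nabla g|$. By (4.1),

$$s_{i+1}=s_i\pm hq\bigl(\phi(s_i)-\ell+O(n^{-25})\bigr).\tag{4.2}$$

Put $\gamma=n^{-3}$. Call a level $\ell$ *good* if $|\phi(0)-\ell|>\gamma$ and

$$|\phi(s)-\ell|\le2\gamma^2\quad\text{implies}\quad|\phi'(s)|>\gamma .\tag{4.3}$$

We bound the measure of the other levels by the simplest case of the quantitative Sard theorem [26]. Cover a period by $\lceil\Lambda/\gamma\rceil$ intervals of length $\gamma$. On an interval containing a point where $|\phi'|\le\gamma$, the oscillation of $\phi$ is at most $(1+c_1)\gamma^2$. So the levels that are not good have measure $O(\Lambda\gamma)=O(n^{-2})$. The $\ell_j$ are uniformly distributed on nonoverlapping intervals of length $1/n$. Hence all of them are good, except for a set of $\vartheta$ of measure $O(1/n)$. This is the exceptional set.

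A *phase* means one of the runs of $n^{98}$ identical moves.

LEMMA 3.1. *If $\ell$ is good and outside the range of $\phi$, the two phases at levels $\ell$ and $\ell+\nu$ together change $s$ by $O(n^{-6})$.*

PROOF. Applying (4.3) at the extrema of $\phi$ gives $2n^{-6}\le|\phi-\ell|\le2n$ everywhere. Let

$$T(s)=\int_0^s\frac{dx}{\phi(x)-\ell}.$$

In both phases, (4.2) gives $s_{i+1}-s_i=\pm hq(\phi(s_i)-\ell)(1+O(n^6\nu))$. Over such a step, $\phi-\ell$ changes by a factor $1+O(h)$. Therefore

$$T(s_{i+1})-T(s_i)=\pm hq\,(1+O(n^{-15})).$$

The main terms of the two phases cancel. Since $hn^{98}=n^8$, the net change in $T$ is $O(n^{-7})$. The result follows from $|T'|\ge1/(2n)$. □

LEMMA 3.2. *Let $\ell$ be good and in the range of $\phi$, and let $\ell'\in\{\ell,\ell+\nu\}$. A phase of either sign at level $\ell'$ that begins with $|\phi(s)-\ell'|\ge\nu/2$ ends with $|\phi(s)-\ell'|\le\nu/4$.*

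PROOF. Let $b=\pm(\phi-\ell')$, with the sign of the phase. By (4.3), $\ell$ is at distance more than $2\gamma^2$ from the extreme values of $\phi$, so $b$ has zeros. Also $|b'|>\gamma$ wherever $|b|\le\gamma^2$.

Let $\bar s$ be the starting point. After reflecting the line if necessary, $b(\bar s)\ge\nu/2$. Let $s^*\le\bar s+\Lambda$ be the first zero of $b$ to the right of $\bar s$. On $[\bar s,s^*]$,

$$b(s)\ge\min\{\gamma^2,\ \nu/2+\gamma(s-\bar s),\ \gamma(s^*-s)\}.\tag{4.4}$$

Indeed, if $b(s)<\gamma^2$, move from $s$ in the direction in which $b$ decreases. It keeps decreasing at a rate greater than $\gamma$ until an endpoint is reached.

Let $I$ be the closed interval with center $s^*$ and radius $\nu/(4c_1)$. On $I$ we have $|b|\le\nu/4$ and $b'<-\gamma$. At both ends of $I$, and between $\bar s$ and $I$, the velocity $b$ points toward $s^*$ and has size at least $\gamma\nu/(4c_1)=n^{-24}/(4c_1)$. This dominates the error in (4.2). Since $s\mapsto s+hqb(s)$ is increasing, the sequence cannot jump over $I$, and cannot leave $I$ after entering it.

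Each step that ends to the left of $I$ increases $\int_{\bar s}^sdx/b(x)$ by $hq(1+O(1/n))$, by the calculation in Lemma 3.1. By (4.4), this integral up to the left end of $I$ is at most

$$\Lambda\gamma^{-2}+O(\gamma^{-1}\log n)=O(n^7).$$

Since $hqn^{98}=qn^8$, the sequence enters $I$ before the phase ends. □

PROOF OF LEMMA 3. It remains to prove (b). We claim that the final value of $s$ satisfies

$$\phi(s)\le\min\phi+O(1/n).\tag{4.5}$$

If no $\ell_j$ lies in the range of $\phi$, then that range has length at most $1/n$, and (4.5) is clear.

Otherwise, the levels above the range change $s$ by $O(n^{-4})$ in total, by Lemma 3.1. So on reaching the first level $\ell$ in the range we have $|\phi(s)-\ell|\ge\gamma/2$. By Lemma 3.2, the first phase ends with $|\phi(s)-\ell|\le\nu/4$. Thus Lemma 3.2 applies to the second phase too, and that phase ends with $|\phi(s)-\ell|\le2\nu$. The next level is $1/n$ lower, so the argument repeats for every level in the range. The last of these is at most $\min\phi+1/n$. The remaining levels change $s$ by $O(n^{-4})$ in total, and (4.5) follows.

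The line $\mathbb Rv$ is $O(1/N)$-dense in $V$ modulo $2\pi\mathbb Z^d$. To see this, take a point $\sum x_jp_j$ with $0\le x_j<2\pi$, and put

$$s=2\pi\sum_j\lfloor Nx_j/2\pi\rfloor N^{j-2}.$$

Then $sN^{1-j}=x_j+O(1/N)$ modulo $2\pi$ for each $j$.

The Fejér kernel is even and has second moment $O(1/N)$. Hence $g$ differs from $U$ on $y+V$ by a constant plus $O(1/N)$. Together with (4.1), (4.5) and the density of the line, this proves (b). □

**5. Proof of Theorem 2.** In a sweep, errors accumulate over $N^{O(d)}$ blocks, and this costs a constant factor in the exponent. Under (A1′) we can correct errors as we go, by using the well itself to round the state to a fine lattice. The position of the lattice is unknown, but its spacing is known.

Let $N$ be large, $R=N^3$, $\delta=N^{-22}$ and $\Delta=2\pi/N$. Superscripts denote coordinates. Our program will have $O(N^{d+13})$ blocks of $N^{460}$ steps each, with all measures supported in $\{|z|\le2R\}$. By Lemma 1, $E\{\varepsilon_i^s\}=O(N^{-23s})$. Taking $s=d+15$, we see that outside an event of probability $O(N^{-2})$ every block has error at most $\delta$. All statements about trajectories below exclude this event.

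When working on coordinate $j$, we complete a measure of mass less than one by an atom at $2Re_j$. The atom contributes nothing to the field while $|y^j|<R$. In particular, a translation of length at most one takes one block.

PROPOSITION 3. *For each $j$ there is a coset $\Gamma_j$ of $\Delta\mathbb Z$, depending on $U$ and $N$, with the following property. For each of $\Gamma=\Gamma_j$ and $\Gamma=\Gamma_j+\Delta/2$ there is a program of $O(N^9)$ blocks, independent of $U$, which acts as follows on $y\in[-2,2]^d$, except on an event of probability at most $2^{-N}$. It brings $y^j$ within $O(N^{-11})$ of one of the two nearest points of $\Gamma$, and changes the other coordinates by $O(N^{-13})$. It selects the nearest point if $y^j$ is at distance at least $3N^{-11}$ from $\Gamma+\Delta/2$.*

PROOF. Let $\rho$ be the $j$th marginal of $-U$. It is nonnegative, is supported in $[-1,1]$, and has integral $m_0$. Let $\psi:\mathbb R\to[-1,1]$ be smooth, and let $\mu$ have Lebesgue density

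$$N^{-7}\Bigl(R+1+\int_0^{z^j}\psi\Bigr)\quad\text{on}\quad\{|z^j|\le R+1,\ |z^l|\le4\ (l\ne j)\}.$$

This density is nonnegative and has mass $O(1/N)$. On the region $|y^j|<R$, $|y^l|<3$ $(l\neq j)$,

$$-\nabla U*\mu=N^{-7}(\rho*\psi)(y^j)\,e_j .$$

So $N^7$ blocks run the flow $\dot y^j=(\rho*\psi)(y^j)$ for unit time. All trajectories below stay in this region.

First let $\psi$ be nondecreasing, equal to $1/N$ on $(-\infty,4]$ and to $1$ on $[5,\infty)$. The speed $\rho*\psi$ lies in $[m_0/N,m_0]$. It equals $m_0/N$ on $(-\infty,3]$ and $m_0$ on $[6,\infty)$. A point $x\in[-3,3]$ reaches $6$ at time $(3-x)N/m_0+T_0$, where $T_0\le3N/m_0$ is independent of $x$. On $[-3,3]$ the flow for time $N^2$ is therefore

$$x\mapsto Nx+x_0,\qquad x_0=O(N^2).\tag{5.1}$$

The factor is exactly $N$, whatever $U$ is. The derivative of the flow over any time interval is a ratio of two speeds, and so is at most $N$. Block errors thus change the result by at most $N\cdot N^9\delta=N^{-12}$. Using $-\psi$ gives the inverse of (5.1) with the same accuracy.

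Next let $\psi=\pm\sin$. Then $\rho*\psi$ is a sinusoid with amplitude between $m_0\cos1$ and $m_0$. Let $\Gamma_j$ be the preimage, under the affine map (5.1), of its attracting zeros for the sign $+$. The sign $-$ then corresponds to $\Gamma_j+\Delta/2$.

The program applies (5.1), performs $N$ rounds, and applies the inverse of (5.1). A round consists of a translation by $\pm\zeta e_j$, where $\zeta=N^{-10}$ and the sign is a freshly drawn fair one, followed by the sinusoidal flow for time $N$.

Within distance $\pi/2$ of a repelling zero, one block of this flow multiplies the distance to it by at least $1+c_2N^{-7}$, where $c_2>0$. Within distance $\pi/2$ of an attracting zero, the factor is at most $1-c_2N^{-7}$. Note that $\delta=o(N^{-7}\zeta)$. Hence a point at distance at least $\zeta/2$ from the repelling zeros comes within $\zeta$ of the nearest attracting zero in time $O(\log N)$. It is within $\zeta$ of that zero at the end of this round and of every later one. By the same estimates, no point ever passes more than $3\zeta$ beyond an attracting zero.

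In each round at least one of the two signs gives an intended position at distance at least $\zeta$ from the repelling zeros. The probability that such a sign is never drawn is at most $2^{-N}$. If the distance before the first round is at least $2\zeta$, then both signs lead to the nearest attracting zero. Undoing (5.1) gives the assertions about $y^j$. The other coordinates move only through block errors, by $O(N^9\delta)$. □

We call this program *rounding*. It is used polynomially many times, so we may assume that it never fails. Let $\mathcal L=\Gamma_1\times\cdots\times\Gamma_d$. Say that the state is *at* $x\in\mathcal L$ if it is within the distance $O(N^{-11})$ of $x$ guaranteed by rounding all coordinates.

PROPOSITION 4. *Let $e=\pm\Delta e_j$, $w\in[-3,3]^d$ and $|\ell|\le N$. There is a program $G(e,w,\ell)$ of $O(N^9)$ blocks, independent of $U$, that takes a state at $x\in\mathcal L\cap[-3/2,3/2]^d$ to a state at $x$ or at $x+e$. The result is $x+e$ if $U(x+w)\le\ell-N^{-4}$, and $x$ if $U(x+w)\ge\ell+N^{-4}$.*

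PROOF. With the sign of $e$, use one block in which $c=\pm N^{-6}\ell e_j$ and $\mu$ is $N^{-6}$ times length measure on $\{-w\pm se_j:0\le s\le7\}$. For $y\in[-2,2]^d$ we have $U(y+w\mp7e_j)=0$. So the $j$th component of the field is $\pm N^{-6}(\ell-U(y+w))$. The whole field is $O(N^{-5})$. After the block, therefore, $|y-x|=O(N^{-5})$ and

$$y^j-x^j=\pm N^{-6}\bigl(\ell-U(x+w)\bigr)+O(N^{-11}).$$

Round $y^j$ to $\Gamma_j+\Delta/2$. This selects $x^j+\Delta/2$ or $x^j-\Delta/2$, according to the sign of the main term whenever $|\ell-U(x+w)|\ge N^{-4}$. Then translate by $e/2$ and round each coordinate $l$ to $\Gamma_l$. □

PROOF OF THEOREM 2. Let $w\ne0$ lie in $\Delta\mathbb Z^d\cap[-3,3]^d$, and let $-N\le\ell\le-1/N$. Write $w=e^{(1)}+\cdots+e^{(J)}$ as a shortest sum of steps $\pm\Delta e_j$, so that $J=O(N)$. Put $w_i=e^{(i)}+\cdots+e^{(J)}$. The *trial* $(w,\ell)$ consists of the programs

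$$G(e^{(i)},\,w_i,\,\ell+iN^{-3}),\qquad i=1,\ldots,J.$$

Suppose the $i$th of these moves the state from $x$. Then $U(x+w_i)<\ell+iN^{-3}+N^{-4}$. The next one tests the same point, $x+e^{(i)}+w_{i+1}=x+w_i$, against a threshold higher by $N^{-3}$. It therefore moves the state too, and so do all the rest. Thus a trial either leaves the lattice point unchanged or ends at a point where

$$U\le\ell+O(N^{-2}).\tag{5.2}$$

The second alternative holds whenever the trial starts at an $x$ with $U(x+w)\le\ell$.

The right side of (5.2) is negative, so the final point lies in the unit ball. The path to it is monotone in each coordinate. Hence a lattice point in $[-3/2,3/2]^d$ stays in that cube, as Proposition 4 requires.

The full program first rounds $X_0$ to $\mathcal L$. Then, for $\ell=-jN^{-2}$ with $j=N,N+1,\ldots,N^3$ in turn, it performs the trials $(w,\ell)$ for all $w$. This takes $O(N^3\cdot N^d\cdot N\cdot N^9)$ blocks, and so $K=O(N^{d+473})$ steps.

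Let $x^*$ minimize $U$ on $\mathcal L$. Since $\nabla U$ vanishes on $S^*$, we have $U(x^*)\le\min U+O(N^{-2})$. For large $N$, $-N<U(x^*)<-1/N$. Let $\ell^*$ be the lowest level that is at least $U(x^*)$, so that $\ell^*\le U(x^*)+N^{-2}$.

If no trial at level $\ell^*$ moves the state $x$, then $x=x^*$, since otherwise the trial with $w=x^*-x$ would move it. In either case, (5.2) holds with $\ell=\ell^*$ when this level is finished. Later trials preserve that bound, because their levels are lower. Hence $U(X_K)\le\min U+O(N^{-2})$ outside an event of probability $O(N^{-2})$. Since $U$ is bounded, the estimate for the expectation follows. All constants used depend on $U$ only through the two bounds named in the theorem. □
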